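# Distance to an aligned solution gives a short proof of error convergence for linear feedback alignment with one hidden layer

Claude

*Autonomous unpublished manuscript*

**Feedback alignment trains a network by returning errors through fixed weights that are unrelated to the forward weights. Its basic guarantee, due to Lillicrap, Cownden, Tweed and Akerman, concerns a linear network with one hidden layer that learns a linear target in continuous time. If the feedback matrix has full column rank and the initial weights satisfy a balance condition, the error tends to zero. Earlier proofs find a decreasing quantity and then need a separate argument to bound the weights. Here we show that one calculation does both jobs. The task has an exact solution whose output weights are the transposed feedback weights, and the squared distance to this solution falls at a rate of twice the squared error. The theorem follows in a few lines, without the balance condition. For the same networks, the calculation also bounds the total squared error of online learning, given bounded inputs and a small enough fixed learning rate.**

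Backpropagation requires each hidden neuron to receive errors through a copy of its own outgoing weights. Lillicrap et al. [1] found that a fixed random matrix $B$ can replace this copy, and they supported their experiments with a convergence theorem. For a linear network with hidden weights $A$, output weights $W$ and target $T$, learning from white inputs in the limit of large batches and small steps obeys

$$\dot W=EA^T,\qquad \dot A=BE,\qquad E=T-WA. \tag{1}$$

Their theorem (ref. 1, Supplementary Note 11, Theorem 1) states that $E\to0$ if $B$ has linearly independent columns and the conserved matrix $C=BW+W^TB^T-AA^T$ is zero.

The difficulty is that the loss need not decrease under (1). The original proof uses $C=0$ to show that $\|BE\|^2$ is non-increasing. It then bounds $A$ through an eigenvalue estimate and a differential inequality, bounds a second derivative, applies Barbălat's lemma, and finishes with an algebraic analysis of the limit.

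The closest earlier work is that of Baldi, Sadowski and Lu (ref. 2, Theorem 8), who removed the restriction on the initial weights. We follow the account of their proof given by Garg and Vempala (ref. 3, Appendix E). It rests on the potential $\tfrac12\|BW\|^2-\langle BT,A\rangle$, which decreases at rate $\|BE\|^2$. This potential is in general unbounded below, so the proof must separately establish that $A$ stays bounded. Other analyses obtain convergence rates for diagonal initializations with suitably structured feedback [4], for very wide networks [5], or for a variant in which the output layer is always optimal [3].

Here we replace these potentials with a Euclidean distance. A decreasing distance bounds the weights automatically, so the proof needs no conservation law, eigenvalue estimate or separate boundedness lemma. The extension to arbitrary initial weights was already known [2], and our main contribution is the shorter argument.

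## Results

**The feedback weights single out an exact solution.** A target can be factored as $T=WA$ in many ways, and the analysis is free to choose among them. When the columns of $B$ are independent, we can solve $B^TA_*=T$ for $A_*$. The pair $(B^T,A_*)$ then has zero error, and its forward weights match the feedback weights exactly. We call it the aligned solution.

**The distance to the aligned solution falls whenever there is an error.** Measured from this solution, the error splits into one term for each layer:

$$WA-T=(W-B^T)A+B^T(A-A_*). \tag{2}$$

The coefficients on the right, $A$ and $B^T$, are the very matrices whose transposes multiply $E$ in the two learning rules. As a result, the squared distance from $(W,A)$ to $(B^T,A_*)$ has derivative $-2\|E\|^2$. This identity confines the weights to a ball and makes the squared error integrable, and convergence of the error follows (Supplementary Note 1).

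**The same distance controls online learning.** The splitting (2) does not depend on averaging over inputs or on continuous time. If $B$ has independent columns, the inputs are bounded and the fixed learning rate is below an explicit threshold, the squared errors on successive examples have a finite sum (Supplementary Note 2).

## Discussion

Measuring progress by distance to a reference solution is an old idea, familiar from the perceptron [6] and from worst-case bounds for the delta rule [7]. A nearer precedent is the bilinear parametric model of adaptive control [8]. There, an unknown scalar gain multiplies an unknown vector. The known sign of the gain is used in the update of the vector, and a quadratic form in the two parameter errors serves as a Lyapunov function. The cancellation we use is a matrix version of that one. What makes it available for feedback alignment is that no prior knowledge of the gain is needed, because the target can be factored through $B^T$. We have not found this observation in earlier analyses of the algorithm. Supplementary Note 3 relates our distance to the quantities used in refs 1 and 2.

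The argument also avoids two steps of the original proof that would need further justification. One infers that $BW$ is bounded from a bound on its symmetric part. The other works with limits of $W$ and $A$ whose existence has not been shown.

Our results concern the error. The weights need not converge to the aligned solution, and we make no claim about nonlinear or deeper networks.

## Methods

**Notation.** All matrices are real. The layers have $n_i$, $n_h$ and $n_o$ units, so $A$ is $n_h\times n_i$, $W$ is $n_o\times n_h$, $B$ is $n_h\times n_o$ and $T$ is $n_o\times n_i$. We write $B^+$ for the Moore–Penrose pseudoinverse, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ for the Frobenius inner product, and $\|\cdot\|$ for its norm.

**Standard facts.** We use $\|XY\|\le\|X\|\,\|Y\|$ and

$$\langle X,YZ^T\rangle=\langle XZ,Y\rangle,\qquad \langle X,ZY\rangle=\langle Z^TX,Y\rangle .$$

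A polynomial differential equation has a unique local solution. That solution extends to all $t\ge0$ if it stays in a bounded set.

## Supplementary Note 1. The error vanishes from every initial condition (Proof #1)

**Theorem 1.** *Let $B^+B=I$. For any target $T$ and any initial weights, the solution of*

$$\dot W=EA^T,\qquad \dot A=BE,\qquad E=T-WA$$

*exists for all $t\ge0$ and satisfies $\lim_{t\to\infty}E=0$.*

The condition $B^+B=I$ says that the columns of $B$ are linearly independent. Theorem 1 of ref. 1 is the special case in which the initial weights also satisfy $C=0$.

*Proof.* Put $A_*=(B^+)^TT$, so that $B^TA_*=T$, and define

$$V=\|W-B^T\|^2+\|A-A_*\|^2 .$$

Then

$$\begin{aligned}
\tfrac12\dot V&=\langle W-B^T,\;EA^T\rangle+\langle A-A_*,\;BE\rangle\\
&=\langle WA-B^TA,\;E\rangle+\langle B^TA-T,\;E\rangle\\
&=-\|E\|^2 .
\end{aligned}\tag{3}$$

Hence $0\le V\le V(0)$. So $W$ and $A$ are bounded, the solution exists for all $t\ge0$, and $\int_0^\infty\|E\|^2\,dt\le V(0)/2$.

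Since $\dot E=-EA^TA-WBE$ and the weights are bounded, there is a constant $K$ with $\left|\frac{d}{dt}\|E\|^2\right|\le K\|E\|^2$. Thus $\|E\|^2$ has an integrable derivative, and so it tends to a limit. That limit is zero because $\|E\|^2$ is itself integrable. $\square$

The rank condition was used only to solve $B^TA_*=T$, so the same proof also treats an arbitrary $B$. Let $\Pi=B^+B$, which is symmetric and satisfies $B\Pi=B$. The pair $(\Pi W,A)$ obeys (1) with target $\Pi T=B^TA_*$ and error $\Pi E$, so it is bounded. The full matrix $W$ solves a linear equation with bounded coefficients and cannot blow up in finite time. The proof then gives $BE=B\Pi E\to0$, which is the conclusion attributed to ref. 2 in ref. 3.

A network with one unit per layer and $T=B=1$ illustrates the proof. Here $V=(W-1)^2+(A-1)^2$. At $(W,A)=(-1,0)$ we have $E=\dot E=1$, so the loss is rising even as $V$ falls. Starting instead from the origin, we have $W=A^2/2$ and $\dot A=1-A^3/2$. The weights tend to $(2^{-1/3},2^{1/3})$, which has zero error but is not the aligned solution $(1,1)$.

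## Supplementary Note 2. Online learning has finite total error (Proof #2)

We now present one input $\mathbf x_k$ at each step $k=0,1,\dots$ and apply the rule from which (1) was derived in ref. 1:

$$\mathbf e_k=(T-W_kA_k)\mathbf x_k,\qquad W_{k+1}=W_k+\eta\,\mathbf e_k\mathbf x_k^TA_k^T,\qquad A_{k+1}=A_k+\eta\,B\mathbf e_k\mathbf x_k^T .$$

Let $A_*$ be as in Proof #1, and let $V_k$ be the value of $V$ at $(W_k,A_k)$.

**Theorem 2.** *Let $B^+B=I$ and $\|\mathbf x_k\|\le R$ for all $k$. If $\eta>0$ satisfies*

$$\eta R^2\left[\left(\|A_*\|+\sqrt{V_0}\right)^2+\|B\|^2\right]\le1, \tag{4}$$

*then $\sum_{k\ge0}\|\mathbf e_k\|^2\le V_0/\eta$. In particular, $\mathbf e_k\to0$.*

The inputs need not be random, and the bound contains no term that grows with their number.

*Proof.* Expand the squares in $V_{k+1}$. By the calculation in (3), with $\mathbf e_k\mathbf x_k^T$ in place of $E$, the terms linear in $\eta$ sum to

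$$2\eta\langle W_kA_k-T,\;\mathbf e_k\mathbf x_k^T\rangle=-2\eta\|\mathbf e_k\|^2 .$$

Therefore

$$V_{k+1}=V_k-2\eta\|\mathbf e_k\|^2+\eta^2\left(\|\mathbf e_k\|^2\|A_k\mathbf x_k\|^2+\|B\mathbf e_k\|^2\|\mathbf x_k\|^2\right).$$

If $V_k\le V_0$, then $\|A_k\|\le\|A_*\|+\sqrt{V_0}$, and (4) bounds the last term by $\eta\|\mathbf e_k\|^2$. By induction, $V_{k+1}\le V_k-\eta\|\mathbf e_k\|^2\le V_0$ for every $k$. Summing over $k$ and using $V_k\ge0$ gives the result. $\square$

## Supplementary Note 3. Relation to the earlier potentials

This note is not needed for either proof. Expanding the squares in $V$ gives

$$V=2\Psi-\operatorname{tr}C+\|B\|^2+\|A_*\|^2,\qquad \Psi=\tfrac12\|W\|^2-\langle A_*,A\rangle .$$

When the columns of $B$ are orthonormal, $\Psi$ equals the potential $\tfrac12\|BW\|^2-\langle BT,A\rangle$ of Baldi et al. [2]. For other $B$ of full column rank, it is the same expression with the outputs measured in their original metric rather than through $B$. The term $\operatorname{tr}C$ is the trace of the conserved matrix of Lillicrap et al. [1].

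Neither $\Psi$ nor $\operatorname{tr}C$ confines the weights by itself. Together they complete both squares, which is why the single identity (3) can replace the separate monotonicity and boundedness arguments.
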